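# Imperfect generative diffusion on the Parisi tree: Arrest of the speciation cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are organised in a Parisi tree of pure states, the exact reverse process of a diffusion model descends the tree and ends in a single state. Garnier-Brun, Biroli, Mézard and Bouchaud, who described this cascade, model errors of the score by an extra diffusivity $\epsilon$. We ask whether the cascade then still reaches the leaves. We prove that it stops at the level where the Parisi function reaches $n=2/(1+\epsilon)$. Almost surely, the trajectory commits to one branch at every coarser level, and abandons every branch at the levels where the Parisi function exceeds $n$. Its time-averaged posterior converges to an explicit tree with replica number $n$. For a long-range potential with Hurst exponent $H$, speciation is therefore complete exactly when $\epsilon\le(2+H)/(2-H)$. For one-step trees we also determine the effect of errors below the threshold: a rare state of weight $w$ is selected with probability $w^{\theta+o(1)}$, for an explicit exponent $\theta<1$.

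## 1 Introduction

A diffusion model fixes the features of a sample one after another along a noisy trajectory. The commitment of the trajectory to a class of the data is known as speciation [2, 3]. Garnier-Brun, Biroli, Mézard and Bouchaud [1] (GBMB) recently studied it for data with classes at every scale, namely the Gibbs measure of a long-range Gaussian potential. With the exact score they find a cascade of commitments, which runs down the Parisi tree to one pure state. They also represent errors of the score by an extra diffusivity $\epsilon$, and show that to first order it moves probability onto the walls between states.

This leaves a more basic question open: *does the imperfect process speciate at all?* With finitely many states of equal norm, it does for every $\epsilon$. Once a state leads the others by a large constant in log-odds, each of its leads has a positive drift, and the noise keeps offering chances to build such a lead. Recent results on speciation with an approximate score likewise describe a deformation of the exact process, through the displacement of class boundaries [4] or of bifurcation points [5].

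An infinite tree behaves differently, for the following heuristic reason. The noise keeps lifting light branches to the top, so that the best competitors at level $q$ advance at a speed $u(q)/2$, where $u$ is the Parisi function. In the same units, the score advances the current favourite at a speed of at most $1/(1+\epsilon)$. Since $u\le1$, the favourite wins when $\epsilon=0$. For larger $\epsilon$ it can lose, first at the finest levels.

Several elements of this picture have precedents. Without drift, the stationarity of the moving front is classical [6, 7]. For the Atlas model, where only the extreme particle has a drift, Sarantsev and Tsai [8] and Tsai [9] constructed stationary laws under a condition that is the one-level, zero-temperature analogue of ours. That a ratio of temperatures acts as a replica number is the idea of partial annealing [10, 11], and Parisi solutions with a positive replica number go back to Kondor [12].

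The difficulty here is that the coarse levels run away while the fine ones equilibrate, and the two are coupled. We overcome it by playing a speed limit (Sec. 4) against a time-reversal inequality (Sec. 5), the latter in the spirit of [13, 14]. Section 6 treats errors below the threshold. The appendices use standard arguments to pass from dimension $N$ to the tree.

### The results in a nutshell: an arrested cascade

We work in the speciation regime, where the precision of the noise is $\kappa=\tilde\kappa/N$, and let $N\to\infty$ before $\tilde\kappa\to\infty$. Let $u_0$ and $u_1$ be the values of the Parisi function at the first and last splits of the tree, and let $n=2/(1+\epsilon)$. The long-range model has three regimes.

- *Complete cascade*, $n\ge u_1$. The trajectory commits at every level.
- *Arrested cascade*, $u_0<n<u_1$. It commits only down to the level $q_*$ where $u(q_*)=n$. At a finer level $q$, the posterior weights of the branches have the Poisson–Dirichlet statistics $\mathrm{PD}(u(q),-n)$, so the trajectory spends a positive fraction of its time on walls.
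- *No cascade*, $n\le u_0$. It does not commit to any branch beyond the level of the first split.

## 2 Setting

### 2.1 The imperfect reverse process

Let the data lie on the sphere of radius $\sqrt N$, and let $\hat{\mathbf x}$ be the posterior mean given the noisy point $\mathbf y$ at precision $\kappa$. Parametrised by $\kappa$, the imperfect dynamics of [1, Sec. 6] is
$$d\mathbf y=\frac{\hat{\mathbf x}-\mathbf y}{\kappa}\,d\kappa+\frac{\sqrt{1+\epsilon}}{\kappa}\,dB_\kappa .$$
As in stochastic localisation [15], we set $h=\sqrt N\kappa\,\mathbf y$. Our clock is $t=(1+\epsilon)N\kappa$, which increases during generation. If $G$ is the law of $\alpha=\mathbf x/\sqrt N$, then
$$dh_t=\frac n2\,b_t\,dt+dB_t,\quad h_0=0,\qquad \pi_t(d\alpha)\propto e^{h_t\cdot\alpha}G(d\alpha),\quad b_t=\int\alpha\,\pi_t(d\alpha).\tag{1}$$
Here $n\in(0,2]$, and the exact process is $n=2$.

We write $\langle\cdot\rangle_t$ for the average over independent replicas $\alpha^1,\alpha^2,\dots$ drawn from the posterior $\pi_t$, with overlaps $R_{ll'}=\alpha^l\cdot\alpha^{l'}$, $l\ne l'$. A bar denotes a time average, $\bar X_T=T^{-1}\int_0^TX_t\,dt$. The law $\mathbb P$ covers both $G$ and the noise, and $\mathbb P_0$ is the law without the drift.

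### 2.2 The data: a Parisi tree

Let $\zeta$ be a probability measure on $[0,1]$, with $u(q)=\zeta([0,q])$ and $q_1=\max\operatorname{supp}\zeta>0$. The Parisi tree of $\zeta$ is the random measure $G$ on a Hilbert space whose replicas obey the Ghirlanda–Guerra identities: given the overlaps of $k$ replicas, $R_{1,k+1}$ has law
$$\frac1k\Big(\zeta+\sum_{l=2}^k\delta_{R_{1l}}\Big).\tag{2}$$
We use three standard facts, the first two from [16, Ch. 2].

**(i)** The identities (2) determine the law of the overlaps. The support of $G$ is an ultrametric subset of the sphere $|\alpha|^2=q_1$. For $0\le q<q_1$ it is thus partitioned into countably many *$q$-clusters* $[\alpha]_q=\{\alpha':\alpha\cdot\alpha'>q\}$, each of positive mass.

**(ii)** Suppose that $u$ takes values $m_1<\dots<m_K<1$ on consecutive intervals of lengths $\delta_1,\dots,\delta_K$ covering $[0,q_1)$. Then $G$ is Ruelle's cascade. The children of each vertex of depth $k-1$ have positions $x_v$ forming an independent Poisson process of intensity $m_ke^{-m_kx}dx$, with a single child if $m_k=0$. A leaf has weight proportional to $\exp\sum x_v$, summed along its branch.

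The form of (2) is preserved by nondecreasing maps of the overlaps. Hence, in any Parisi tree, the clusters at finitely many levels $p_k$ form such a cascade, with parameters $u(p_k)$.

**(iii)** Equation (2) is a Pólya urn. Given $\alpha\sim G$, the law of $\alpha\cdot\alpha'$ under $G(d\alpha')$ is therefore a Dirichlet process with base measure $\zeta$ [17]. In particular, let $v_k=[\alpha]_{p_k}$ for $p_1<p_2<\cdots$, and let $v_0$ be the whole tree. Then the ratios $G(v_k)/G(v_{k-1})$ are independent, and each is either equal to one or Beta distributed with first parameter $1-u(p_k)$.

The data of GBMB have density proportional to $e^{-V}$, where $V$ is centred Gaussian with covariance $\text{const}-N\tilde\sigma^2(2-2\alpha\cdot\alpha')^H$ and $0<H<1$. Put
$$q_0=\frac1{2-H},\qquad 1-q_1=\Delta_1=\big[2^H\tilde\sigma^2H(1-H)\big]^{-1/H},$$
and assume strong disorder, $q_0<q_1$. The Parisi function [1, 18] vanishes below $q_0$ and is
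$$u(q)=\frac{2-H}2\Big(\frac{\Delta_1}{1-q}\Big)^{H/2},\qquad q_0\le q<q_1 .\tag{3}$$
Thus $u_0=u(q_0)$ and $u_1=(2-H)/2$. Appendices A and B show that, as $N\to\infty$, the overlaps of (1) converge to those of the same process run on this tree.

### 2.3 The reverse process on the tree

Give the set of pairs $(q,v)$, with $v$ a $q$-cluster, the measure $\sum_vdq$. Identifying $\alpha$ with the indicator of its branch $\{(q,[\alpha]_q)\}$ preserves scalar products. Then $b_t(q,v)=\pi_t(v)$, and $B$ is a cylindrical Brownian motion on this $L^2$ space. We write $B_t(\alpha)$ for $B_t\cdot\alpha$. Equation (1) is well posed, because $h-B$ solves an ordinary differential equation with a Lipschitz field.

Let $A_t(v)=\int_0^t\pi_s(v)\,ds$. In the frame of the front, the unnormalised posterior is
$$\nu_t(d\alpha)=\exp\Big(B_t(\alpha)+\frac12\int_0^{q_1}\big[nA_t([\alpha]_q)-u(q)\,t\big]dq\Big)G(d\alpha)=e^{L_t}\pi_t(d\alpha),\tag{4}$$
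which defines $L_t$. For a function $f$ of the overlaps of $k$ replicas, define the *current*
$$J^f_t(q)=\Big\langle f\,\Big[1-u(q)+\sum_{l=2}^k\mathbf 1_{R_{1l}>q}-(k-n)\mathbf 1_{R_{1,k+1}>q}\Big]\Big\rangle_t .\tag{5}$$
For $k=1$ and $f=1$ it is $J^1_t=1-u-(1-n)Y_t$, where $Y_t(q)=\sum_v\pi_t(v)^2$ is the participation ratio of the $q$-clusters. Itô's formula gives
$$dL_t=b_t\cdot dB_t+\frac12\Big(\int_0^{q_1}J^1_t(q)\,dq\Big)dt .\tag{6}$$

## 3 The arrest of speciation

Let $q_*$ be the smallest $q\in[0,q_1]$ with $u(q)\ge n$, or $q_1$ if there is none.

**Theorem 1.** *For every Parisi tree and every $n\in(0,2]$, the following hold almost surely as $t\to\infty$.*

**(a)** *For each $q<q_*$ there is a $q$-cluster $v^*_q$ such that*
$$1-\pi_t(v^*_q)\le\exp\Big(-\frac t2\int_q^{q_*}(n-u)+o(t)\Big).$$

**(b)** *For each $q\in(q_*,q_1)$ and every $q$-cluster $v$,*
$$\pi_t(v)\le\exp\Big(-\frac t2\int_{q_*}^q(u-n)+o(t)\Big).$$

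**(c)** *One has $L_t/t\to\frac12\int_0^{q_*}(n-u)$, and the time-averaged law of the posterior overlaps converges weakly. If $q_*=q_1$, all overlaps equal $q_1$ in the limit. Otherwise the limit is the unique exchangeable ultrametric array in which, given the overlaps of $k$ replicas, $R_{1,k+1}$ has law*
$$\frac1{k-n}\Big((1-n)\zeta_n+\sum_{l=2}^k\delta_{R_{1l}}\Big),\qquad \zeta_n([0,q])=\frac{(u(q)-n)_+}{1-n}.\tag{7}$$

**(d)** *If $u>n$ on $(q_*,q_1)$, the averaged denoiser $\bar b_t$ converges in norm to a point $b_*$ with $|b_*|^2=q_*$.*

For $q_*\le q<q_1$, Eq. (7) says that replica $k+1$ joins a $q$-cluster holding $j$ replicas with probability $(j-u(q))/(k-n)$. This is the sampling rule of $\mathrm{PD}(u(q),-n)$ [19].

Since $h_t=\frac n2t\,\bar b_t+B_t$, the point $b_*$ is the signal that the trajectory has accumulated. In the arrested regime it is a barycentre of states, at squared distance at least $q_1-q_*$ from every one of them.

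**Corollary.** *For the long-range model, let $\epsilon_c=(2+H)/(2-H)$ and $\epsilon_0=2/u_0-1$. Then*
$$\lim_{T,T'\to\infty}\ \lim_{N\to\infty}\ \mathbb E\,\big|\bar b_T\cdot\bar b_{T'}-q_*\big|=0,$$
*where $q_*=q_1$ for $\epsilon\le\epsilon_c$, $q_*=q_0$ for $\epsilon\ge\epsilon_0$, and in between*
$$1-q_*=\Delta_1\Big(\frac{1+\epsilon}{1+\epsilon_c}\Big)^{2/H}.\tag{8}$$
*In the same order of limits, the time-averaged posterior variance per coordinate is $\Delta_1$ for $\epsilon\le\epsilon_c$, and $\frac{\epsilon_c-1}{\epsilon-1}(1-q_*)$ for $\epsilon_c\le\epsilon\le\epsilon_0$.*

This follows from Theorem 1 and the appendices. Equation (8) solves $u(q_*)=n$. The variance in the arrested regime is $\int_{q_*}^1(u-n)/(1-n)$, and (3) gives $\int_q^1u=(1-q)u(q)/u_1$.

## 4 A speed limit on the tree

A branch can advance by being the luckiest of many, or by being pushed by the score. We first show that it cannot do both at once, because the score pushes too few branches for luck to matter among them.

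Say that a cluster $v$ is *discovered* at the stopping time
$$\tau(v)=\inf\{t:\ A_t(v)+tG(v)\ge1\}.$$
This time is finite and nondecreasing along each branch. At each level, at most $2t$ clusters are discovered by time $t$. Define the gain of a $q$-cluster as
$$g_t(q,v)=\int_{t\wedge\tau(v)}^t\big(n\pi_s(v)-u(q)\big)\,ds .$$

**Lemma 1.** *Almost surely, uniformly over measurable sets $S$,*
$$\log\nu_t(S)\le\frac12\sup_{\alpha\in S}\int_0^{q_1}g_t(q,[\alpha]_q)\,dq+o(t).$$

*Proof.* Since $A_{\tau(v)}(v)\le1$, we have $nA_t-ut\le n+g_t-u\,(t\wedge\tau)$. By (4), it suffices to show that
$$\int\exp\Big(B_t(\alpha)-\frac12\int_0^{q_1}u(q)\,\big(t\wedge\tau([\alpha]_q)\big)\,dq\Big)G(d\alpha)\le e^{o(t)}.\tag{9}$$

Fix $K$, and set $\delta=q_1/(K+1)$, $p_k=k\delta$, $v_k=[\alpha]_{p_k}$ and $t_k=t\wedge\tau(v_k)$ for $1\le k\le K$. Let $v_0$ be the whole tree. Split $B_t(\alpha)=\sum_{k=1}^{K+1}B^k_t$ along the $K+1$ segments of length $\delta$ of the branch. The terms are independent Brownian motions of variance $\delta$ per unit time, and for $k\le K$ the term $B^k$ depends on $\alpha$ only through $v_k$.

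*After discovery.* Let $T$ be an integer. By the strong Markov property, the probability that some $p_k$-cluster has $\sup_{t\le T}|B^k_t-B^k_{t_k}|>T^{2/3}$ is at most $8Te^{-T^{1/3}/2}$. By Borel–Cantelli, we may replace $B^k_t$ by $B^k_{t_k}$ in (9) for all $k\le K$, at a cost $e^{o(t)}$.

*Before discovery.* Let $a_k=\min(u(p_k)+\delta,1)$ and $a_{K+1}=1$. Put
$$W_k=\frac{G(v_k)}{G(v_{k-1})}\exp\Big(B^k_{t_k}-\frac{a_k\delta}2t_k\Big),\qquad P_k=\prod_{j\le k}W_j^{a_j}.$$
Given $G$, each $P_k$ is a positive martingale. By fact (iii) and $a_j>u(p_j)$, the initial value of $\sum_{v_k}P_k$ has finite mean, namely
$$\prod_{j\le k}\mathbb E\big[(G(v_j)/G(v_{j-1}))^{a_j-1}\big].$$
By the maximal inequality, these sums and the martingale
$$\int P_K\,e^{B^{K+1}_t-\delta t/2}\,\frac{G(d\alpha)}{G(v_K)}$$
are bounded at all times by one finite random constant $D\ge1$. As the $a_k$ are nondecreasing,
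$$\prod_{k\le K}W_k=P_K\prod_{k\le K}P_k^{1/a_k-1/a_{k+1}}\le D^{1/a_1}P_K .$$
It follows that
$$\int\exp\Big(\sum_{k\le K}\Big[B^k_{t_k}-\frac{a_k\delta}2t_k\Big]+B^{K+1}_t-\frac{\delta t}2\Big)G(d\alpha)\le D^{1+1/a_1}.$$

By monotonicity of $u$ and $\tau$, we have $\sum_ka_k\delta t_k\le\int u\,(t\wedge\tau)\,dq+\delta t$. The left side of (9) is thus at most $e^{\delta t+o(t)}$, and $\delta$ is arbitrarily small. ∎

## 5 Time reversal and the descent of the tree

Lemma 1 limits the free energy that the process can release. We now show that every current dissipates free energy. The coarse levels turn out to use all of it, so that the currents at the fine levels must vanish.

### 5.1 The cost of a large lead

Let $\pi^{(r)}(p)$ be the $r$-th largest mass of a $p$-cluster under $\pi$. Choose levels $p_k$ with $m_k=u(p_k)$ satisfying $0<m_1<\dots<m_K<1$, and coefficients $c_k>0$ with $c_1+\dots+c_k<m_k$ for every $k$. The function
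$$\Theta_r(\pi)=-\sum_kc_k\log\pi^{(r)}(p_k)$$
measures how far the leaders are ahead of the other branches.

**Lemma 2.** *There is a constant $C$ such that $\mathbb Ee^{\Theta_r(G)}\le Cr^C$ for all $r\ge1$.*

*Proof.* Use the cascade of fact (ii), and let $z_v$ be the exponential of the sum of the positions from the root to $v$. Define $\Lambda_k$ by $\Lambda_k^{m_k}=\sum z_v^{m_k}$, the sum running over depth $k-1$. With $m_{K+1}=1$, the total mass is $\Lambda_{K+1}$.

Given the smaller depths, the $z_v$ of depth $k$ are distributed as $(\Lambda_k\Gamma_i^{-1/m_k})_{i\ge1}$, where the $\Gamma_i$ are the points of a unit Poisson process on $\mathbb R_+$. Hence the ratios $\Lambda_{k+1}/\Lambda_k$ are independent. The $k$-th has the law of $(\sum_i\Gamma_i^{-m_{k+1}/m_k})^{1/m_{k+1}}$, so it has all positive moments of order less than $m_k$.

The unnormalised cluster masses are the $z_v$ multiplied by i.i.d. variables with a finite moment of order $m_k$. Such a multiplication only rescales the Poisson process. The $r$-th largest mass is therefore $\Lambda_k/U_k$, where $U_k$ has the law of a constant times $\Gamma_r^{1/m_k}$. Thus
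$$e^{\Theta_r(G)}=\prod_k(\Lambda_{k+1}/\Lambda_k)^{c_1+\dots+c_k}\prod_kU_k^{c_k}.$$
Apply Hölder's inequality, with an exponent close to one on the first product. ∎

### 5.2 A dissipation inequality

Let $f$ be continuous with $|f|\le1$, and let $\psi,\tilde\psi$ be bounded measurable functions on $[0,q_1)$ with $\psi\tilde\psi=0$. Set
$$\mathcal J_t=\int(\psi J^1_t+\tilde\psi J^f_t)\,dq,\qquad \mathcal Q_t=\int(\psi^2Y_t+\tilde\psi^2)\,dq .$$

**Lemma 3.** *For $0<\lambda<1$,*
$$\mathbb E\exp\Big(\lambda\Big[\Theta_r(\pi_T)-nL_T+\int_0^T\Big(\mathcal J_t-\frac{\mathcal Q_t}{2(1-\lambda)}\Big)dt\Big]\Big)\le\big(\mathbb Ee^{\Theta_r(G)}\big)^\lambda .\tag{10}$$

*Proof.* First let $u$ be a step function. For a vertex $v$ of depth $k$, write $m_v=m_k$ and $\delta_v=\delta_k$, and let $h_v$ be the integral of $h$ over the edge above $v$. Put
$$x_v(t)=x_v+h_v(t)-m_v\delta_vt/2 .$$
Up to a time-independent factor, $\nu_t$ is the cascade with these positions.

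Under $\mathbb P_0$, each $x_v(t)$ is a Brownian motion with drift that is reversible for $e^{-m_vx}dx$. The trajectories of the children of a vertex thus form a Poisson process whose intensity is invariant under $t\mapsto T-t$. When $m_v=0$, only the increments matter, and they are reversible too. The whole tree of trajectories is therefore invariant in law under time reversal, up to relabelling.

Consider a field $\phi=(\phi_v)$ that combines the functions $\pi(v)$ and $\langle f\mathbf 1_{\alpha^1\in v}\rangle$, with coefficients depending on the depth. Write
$$\phi\cdot\phi'=\sum_v\delta_v\phi_v\phi'_v,\qquad\operatorname{div}\phi=\sum_v\delta_v(\partial_{x_v}-m_v)\phi_v .$$
Its Stratonovich integral is
$$I(\phi)=\sum_v\int_0^T\phi_v\circ dx_v=\sum_v\int_0^T\phi_v\,dh_v+\frac12\int_0^T\operatorname{div}\phi\,dt .$$
The sums converge absolutely, since $|\phi_v|+|\partial_{x_v}\phi_v|\le C\pi_t(v)$ and $\mathbb E_0[\pi_t(v)^2\mid G]\le C_TG(v)^2$. So $I(\phi)$ does not depend on the labels, and it changes sign under time reversal. Define
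$$\mathcal E_\pm(\phi)=\exp\Big(\pm I(\phi)-\frac12\int_0^T(\operatorname{div}\phi+|\phi|^2)\,dt\Big).$$
Given $G$, the variable $\mathcal E_+(\phi)$ is the terminal value of an exponential martingale, of mean one. Reversing time gives
$$\mathbb E_0\big[e^{\Theta_r(\pi_T)}\mathcal E_-(\phi)\big]=\mathbb Ee^{\Theta_r(G)}.$$

By Girsanov's theorem, $d\mathbb P/d\mathbb P_0=\mathcal E_+(\beta)$ with $\beta_v=\frac n2\pi(v)$, and $2I(\beta)=nL_T$ by (6). Let $M=\sum_v\int_0^T\phi_v\,dB_v$. Under $\mathbb P$, the variable
$$X=e^{\Theta_r(\pi_T)}\frac{\mathcal E_-(\beta-\phi)}{\mathcal E_+(\beta)}=\exp\Big(\Theta_r(\pi_T)-nL_T+M+\int_0^T\big(\operatorname{div}\phi+2\beta\cdot\phi-\tfrac12|\phi|^2\big)dt\Big)$$
thus has mean $\mathbb Ee^{\Theta_r(G)}$.

Take $\phi_v=\psi_v\pi(v)+\tilde\psi_v\langle f\mathbf 1_{\alpha^1\in v}\rangle$, where $\psi_v,\tilde\psi_v$ are the averages of $\psi,\tilde\psi$ on the edge. For a function $F$ of $k$ replicas,
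$$\partial_{x_v}\langle F\rangle=\Big\langle F\Big(\sum_{l\le k}\mathbf 1_{\alpha^l\in v}-k\mathbf 1_{\alpha^{k+1}\in v}\Big)\Big\rangle .$$
Summing over $v$ gives $\operatorname{div}\phi+2\beta\cdot\phi=\mathcal J$, and Jensen's inequality gives $|\phi|^2\le\mathcal Q$. With $a=\lambda/(1-\lambda)$, the variable $X'=\exp(-aM-\frac{a^2}2\int|\phi|^2dt)$ has mean one. Hölder's inequality for $X^\lambda X'^{\,1-\lambda}$ proves (10).

For general $u$, round the overlaps up to a finite grid containing $0$, $q_1$ and the $p_k$. This gives a finite cascade with the same $p_k$-clusters, so the right side of (10) is unchanged. As the mesh tends to zero, the exponent on the left converges in law by App. A. Fatou's lemma concludes. ∎

### 5.3 The balance

From now on $\psi=(n-u)_+$, and $\tilde\psi$ is supported in $[q_*,q_1)$. Introduce the largest speed and the largest share of the posterior at level $q$,
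$$\omega_T(q)=T^{-1}\sup_vg_T(q,v)_+,\qquad s_T(q)=T^{-1}\max_vA_T(v).$$
For $q\ge q_*$ we have $\omega_T=0$. For $q<q_*$, with $c=\min(n/2,\psi)$,
$$\omega_T\le\psi\,s_T,\qquad \omega_T\le\psi-c\,(1-\bar Y_T).\tag{11}$$
The first bound follows from $n\pi_t(v)-u\le\psi\pi_t(v)$. For the second, $\pi_t(v)\le(1+Y_t)/2$ gives $n\pi_t(v)-u\le\psi-c(1-Y_t)$, and the right side is nonnegative.

Take the grid $p_k=k\delta$ of Lemma 1. Define $c_k$ by $c_1+\dots+c_k=(1-\delta)\min(u(p_k),n)$, and drop the levels with $c_k=0$. The remaining ones satisfy the conditions of Sec. 5.1.

For integer $T$, let $r=2T+1$. Among the $r$ heaviest $p_k$-clusters at time $T$, at least one is undiscovered, so that it and all its subclusters have zero gain. Lemma 1 therefore gives
$$L_T+\log\pi_T^{(r)}(p_k)\le\frac T2\int_0^{p_k}\omega_T+o(T),\qquad L_T\le\frac T2\int_0^{q_1}\omega_T+o(T).$$
Adding these with the nonnegative weights $c_k$ and $n-\sum_kc_k$, we obtain
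$$nL_T-\Theta_r(\pi_T)\le\frac T2\int_0^{q_1}\omega_T(q)\Big(n-\sum_{p_k\le q}c_k\Big)dq+o(T).$$
The last bracket tends to $\psi$ in $L^1$ as $\delta\to0$.

By Lemmas 2 and 3, Markov's inequality and Borel–Cantelli, the square bracket in (10) is almost surely at most $C\log T$ for large $T$. Letting $\delta$ and $\lambda$ tend to zero along sequences, we get almost surely
$$2\bar{\mathcal J}_T-\bar{\mathcal Q}_T\le\int_0^{q_*}\psi\,\omega_T\,dq+o(1).$$
For $q<q_*$ one has the identity $2\psi J^1-\psi^2Y=\psi^2+\psi(2-n-u)(1-Y)$. Hence
$$\int_0^{q_*}\psi\,\big[\psi-\omega_T+(2-n-u)(1-\bar Y_T)\big]dq+\int_{q_*}^{q_1}\big(2\tilde\psi\bar J^f_T-\tilde\psi^2\big)dq\le o(1).\tag{12}$$

By (11), the square bracket is at least $(2-n-u+c)(1-\bar Y_T)$. Since $n\le2$,
$$2-n-u+c=\min(2-n/2-u,\ 2-2u)\ge1-u>0 .$$
Taking $\tilde\psi=0$ thus gives $\bar Y_T\to1$ in measure on $[0,q_*)$. The first bound in (11) then gives the same for $s_T$. Both are monotone in $q$, so the convergence is pointwise.

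Next take $\tilde\psi=\pm\eta\mathbf 1_{[p,p')}$, discard the nonnegative first integral in (12), and let $\eta\to0$. Altogether,
$$\bar Y_T(q)\to1,\quad s_T(q)\to1\quad(q<q_*),\qquad\int_p^{p'}\bar J^f_T\,dq\to0\quad(q_*\le p<p'\le q_1).\tag{13}$$
By separability, one null set serves for all $f,p,p'$. The limits hold along real $T$, since the integrands are bounded.

### 5.4 Proof of Theorem 1

**(c)** The limit of $L_t/t$ follows from (6) and (13). Any limit point of the time-averaged overlap law is exchangeable and ultrametric, with overlaps in $[q_*,q_1]$. This settles the case $q_*=q_1$.

Otherwise, note that $\int_p^{p'}J^f\,dq$ is the average of a continuous function of the overlaps. In the limit, (5) therefore vanishes for almost every $q\in[q_*,q_1)$, and for all such $q$ by right continuity. This is (7).

For uniqueness, fix the overlaps of $k$ replicas. By ultrametricity, any two events of the form $\{R_{l,k+1}>q\}$ are then nested or disjoint. Their probabilities, given by (7) and exchangeability, thus determine the joint law of $(R_{l,k+1})_{l\le k}$. Induction on $k$ concludes.

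**(a)** At most one $q$-cluster has $A_t(v)>t/2$, and $A_t(v)$ is continuous in $t$. Since $s_t(q)\to1$, a single cluster $v^*_q$ has $A_t(v^*_q)/t\to1$. Every cluster outside it then has a gain of at most $o(t)$, uniformly. By Lemma 1, its complement has $\log\nu_t\le\frac t2\int_0^q\psi+o(t)$. Subtracting $L_t$ gives the claim.

**(b)** For $p\ge q_*$ we have $g_t(p,v)\le-(u(p)-n)(t-\tau(v))_+$. Lemma 1 and the limit of $L_t/t$ give, uniformly over $q$-clusters,
$$\log\pi_t(v)\le-\frac12\,(t-\tau(v))_+\int_{q_*}^q(u-n)+o(t).\tag{14}$$
Since $\tau(v)$ is finite, the claim follows.

**(d)** Let $q>q_*$ and $\eta>0$. By (14), the times between $\tau(v)+\eta T$ and $T$ contribute $o(1)$ to $A_T(v)$, uniformly in $v$. Earlier times contribute at most $1+\eta T$. So $s_T(q)\to0$. Let $b_*$ be the indicator of $\{(q,v^*_q):q<q_*\}$. By dominated convergence,
$$|\bar b_T-b_*|^2\le2\int_0^{q_*}\Big(1-\frac{A_T(v^*_q)}T\Big)dq+\int_{q_*}^{q_1}s_T\,dq\longrightarrow0 .\qquad∎$$

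## 6 Below the threshold: reweighting of the states

When speciation is complete, errors still change which state is selected. We quantify this for the one-step tree $\zeta=m\delta_{q_0}+(1-m)\delta_{q_1}$, $0<m<1$, which GBMB associate with short-range potentials. Its states have weights $w_\alpha$. For $n>m$, Theorem 1(a) shows that one of them is selected, in the sense that $\pi_t(\alpha)\to1$. Let $p_\alpha$ be the probability, given $G$, that this state is $\alpha$.

**Theorem 2.** *Let $m<n<2$. Almost surely, $p_\alpha=w_\alpha^{\theta+o(1)}$ as $w_\alpha\to0$, where $\theta\in(m,1)$ solves*
$$\theta(\theta-m)=\begin{cases}(n-1)(1-m),& n\ge2-m,\\[2pt] (n-m)^2/4,& n\le2-m.\end{cases}$$

For small errors, $\theta=1-\frac{2(1-m)}{2-m}\epsilon+O(\epsilon^2)$. Any $\epsilon>0$ therefore amplifies rare states by an unbounded factor. The ranked data weights decay as $k^{-1/m}$, and the generated ones as $k^{-\theta/m+o(1)}$. At the arrest threshold $\theta\to m$, and the generated weights reach the border of summability.

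*Proof.* Discarding the component common to all states and rescaling time, we may take $q_0=0$ and $q_1=1$. Then $x_\gamma=\log\nu_t(\gamma)$ obeys
$$dx_\gamma=\tfrac12(n\pi_t(\gamma)-m)\,dt+dB_\gamma .\tag{15}$$
Put $\ell=-\log w_\alpha$ and $\mu=\max(n-1,(n-m)/2)$, so that $\theta(\theta-m)=\mu(n-m-\mu)$. Since $2\mu<n$, we have $\theta>\mu$.

*Upper bound.* Fix $\theta'\in(\max(m,\mu),\theta)$. By Itô's formula, the drift of $X_t=e^{\theta'x_\alpha-\mu L_t}$, divided by $X_t$, is
$$\tfrac12\big[\theta'(\theta'-m)-\mu(1-m)+\mu(\mu+1-n)Y_t+\theta'(n-2\mu)\pi_t(\alpha)\big].$$
Since $\mu\ge n-1$ and $Y_t\le1$, this is at most $-2\rho+\pi_t(\alpha)$, where $\rho=\frac14[\theta(\theta-m)-\theta'(\theta'-m)]>0$.

For $w_\alpha<\rho$, the process $e^{\rho t}X_t$ is thus a supermartingale up to the time $S$ at which $\pi_t(\alpha)$ first reaches $\rho$. It starts at $e^{-\theta'\ell}$, and $\alpha$ can be selected only if $S<\infty$.

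Fix $\eta\in(0,\rho)$, and let $E$ be the event that $L_t\ge-\eta(\ell+t)$ for all $t$. On $E\cap\{S<\infty\}$ we have $e^{\rho S}X_S\ge\rho e^{-\eta\ell}$. Hence
$$p_\alpha\le\rho^{-1}e^{-(\theta'-\eta)\ell}+\mathbb P(E^c\mid G).$$

The term $n\pi_t(\gamma)$ in (15) is nonnegative, so $e^{L_t}\ge\mathcal Z_t/\mathcal Z_0$, where $\mathcal Z_t$ is the total mass of the Poisson process evolved with the same noise and without that term. At each time, $\mathcal Z_t$ has the same positive $m$-stable law, which has all negative moments. Given the Poisson process, $\mathcal Z_te^{-(1-m)t/2}$ is a martingale.

Doob's inequality on unit intervals then gives $\mathbb E\sup_t(\mathcal Z_te^{\eta t})^{-j}<\infty$ for every $j\ge2$. By Markov's inequality, $\mathbb P(E^c\mid G)=O(e^{-j\eta\ell})$ almost surely. Letting $j\to\infty$, $\eta\to0$ and $\theta'\to\theta$ proves the upper bound.

*Lower bound.* We keep the other states arrested while $\alpha$ catches up. Let $x',\pi',L',Y'$ denote the solution of (15) with $n$ replaced by $n'=n-2\mu=\min(2-n,m)\in(0,m]$. By Theorem 1(c),
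$$L'_t=o(t),\qquad \mu^2\bar Y'_t\to\mu^2\frac{1-m}{1-n'}=\theta(\theta-m).$$

Let $T_\pm=(1\pm\eta)\ell/(\theta-m/2)$. Up to time $T_+$, set $x_\gamma=x'_\gamma$ for $\gamma\ne\alpha$, and
$$x_\alpha(t)=-\ell+(\theta-m/2)t+\tilde B_t,$$
with $\tilde B$ a new Brownian motion. After $T_+$, let $x$ follow (15), driven by $\tilde B$ and the same $B_\gamma$, $\gamma\neq\alpha$. Call the resulting law $\mathbb Q$.

By Girsanov's theorem, $x$ solves (15) at all times under the measure with density $\exp(M-\frac12\int_0^{T_+}|d_t|^2dt)$ with respect to $\mathbb Q$. Here
$$d_\gamma=\tfrac12\big(n\pi_t(\gamma)-n'\pi'_t(\gamma)\big)\quad(\gamma\ne\alpha),\qquad d_\alpha=\tfrac n2\pi_t(\alpha)-\theta,$$
and $M$ is the stochastic integral of the bounded vector $d$. The following estimates hold with $\mathbb Q$-probability tending to one as $\ell\to\infty$, given $G$.

Up to time $T_+$, the quantities $M$, $L'$, $B_\alpha$ and $\tilde B$ are $o(\ell)$. Moreover $x'_\alpha\le-\ell+B_\alpha$, because $n'\le m$. Hence $\pi'_t(\alpha)$ and $\pi_t(\alpha)$ are uniformly $o(1)$ up to $T_-$, and there $|d_t|^2=\theta^2+\mu^2Y'_t+o(1)$. It follows that
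$$\frac12\int_0^{T_+}|d_t|^2dt\le\frac{T_-}2\big[\theta^2+\theta(\theta-m)\big]+C\eta\ell\le(\theta+C\eta)\ell .$$

At time $T_+$, the state $\alpha$ leads by $\eta\ell+o(\ell)$. Let $\rho'=(n-m)/8$. As long as $\pi_t(\alpha)\ge1-\rho'$, the drift of $x_\alpha$ is at least $3\rho'$, while $x_\gamma\le x'_\gamma+\rho'(t-T_+)$ for $\gamma\ne\alpha$. Therefore
$$x_\alpha-\log\sum_{\gamma\ne\alpha}e^{x_\gamma}\ge\eta\ell+2\rho'(t-T_+)-o(t).$$
For large $\ell$, the condition $\pi_t(\alpha)\ge1-\rho'$ thus never fails, and $\alpha$ is selected. So $p_\alpha\ge e^{-(\theta+C\eta+o(1))\ell}$, and $\eta$ is arbitrary. ∎

## 7 Discussion

For the exact process, the Parisi function tells when each level of the tree is decided [1]. For the imperfect process it also tells whether the level is ever decided. Within the speciation regime, this settles whether errors keep the trajectory on the walls. Up to the threshold it eventually leaves the walls of every level. Beyond the threshold it returns to the fine ones indefinitely, with the statistics (7).

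The threshold is of order one, $1<\epsilon_c<3$, so arrest requires substantial errors. The arrested dynamics matters for small errors too, since it provides the route by which rare states are selected in Theorem 2. The results also cover a denoiser whose output is shrunk by a factor $a\in(0,1]$, for which $n=2a/(1+\epsilon)$.

Several points are not settled here. We take $N\to\infty$ first, and prove nothing about the later stage $\kappa=O(1)$ that produces the final sample. The law (7) is obtained as a time average. On a continuous tree, complete speciation means that the posterior concentrates at a point of the support of $G$. We have not shown that this point is an atom, nor extended Theorem 2 to that case. Finally, the errors of a trained network need not act as white noise, and whether they arrest speciation in the same way remains open.

## Appendix A. Continuity of the reverse process in the overlaps

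The argument is the usual one for the continuity of cavity maps [16, 20]. Let $G_j$ be random probability measures on spheres of a common squared radius $\rho\in[q_1,1]$, whose overlaps converge in law to those of $G$. Run (1) on each of them, and let
$$Z_t=\int e^{h_t\cdot\alpha-t|\alpha|^2/2}\,G_j(d\alpha).$$
We claim that the following converge jointly in law to their counterparts for $G$: the variable $Z_T$, averages of continuous functions of the overlaps between replicas drawn at times in $[0,T]$, and time integrals of such averages.

By the formulas of Girsanov and Itô,
$$\frac{d\mathbb P}{d\mathbb P_0}=Z_T^{n/2}\exp\Big(\frac{n(2-n)}8\int_0^T\langle R_{12}\rangle_t\,dt\Big).$$
This is a continuous function of the listed variables, and it is bounded in $L^2$ because $|b_t|\le1$. It is therefore enough to work under $\mathbb P_0$.

There, each average is a ratio of integrals of the form $\int f\prod_{l\le k}e_{t_l}(\alpha^l)\,dG_j^{\otimes k}$, with $e_t(\alpha)=e^{B_t(\alpha)-\rho t/2}$. Draw $M$ points from $G_j$, and replace each integral by the average over $k$-tuples of distinct indices. The $L^2$ error is $O(M^{-1/2})$, uniformly in $j$ and in the times. Also, $\mathbb E_0Z_t^{-2}$ is bounded, by Jensen's inequality. The ratios, clipped to $[-\|f\|_\infty,\|f\|_\infty]$, and their time integrals are thus approximated in probability, uniformly in $j$.

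At fixed $M$, the approximations are continuous functions of the overlaps of the $M$ points and of their $M$ Brownian paths. These converge in law as $j\to\infty$. The limit is the one obtained from $G$, except that each path carries an extra independent Brownian motion of variance $\rho-q_1$. This multiplies the $e_t(\alpha^i)$ by independent factors of mean one, which average out as $M\to\infty$. The claim follows.

In Lemma 3, the replicas of the rounded trees are the same points as those of $G$. Indicators of $p_k$-clusters can then be included among the functions $f$. The cluster masses thus converge in law in $\ell^1$, jointly with the other variables, and so $\Theta_r(\pi_T)$ converges too. Finally, $L_T=\log Z_T+\frac T2\int_0^{q_1}(1-u)$.

## Appendix B. The Parisi tree of the long-range potential

Up to a constant, which does not affect the Gibbs measure, $V$ has covariance $N\xi(\alpha\cdot\alpha')$, where
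$$\xi(q)=2^H\tilde\sigma^2\big[1-(1-q)^H\big]=\sum_{p\ge1}\gamma_p^2q^p$$
and every $\gamma_p$ is positive. The Crisanti–Sommers formula [21, 22] states that the limit of $N^{-1}\mathbb E\log\int e^{-V}$, for the uniform probability measure on the sphere, is the infimum of
$$\mathcal P(u)=\frac12\int_0^1\Big[\xi'(q)u(q)+\frac1{\chi(q)}-\frac1{1-q}\Big]dq,\qquad\chi(q)=\int_q^1u,$$
over distribution functions of measures with compact support in $[0,1)$. It extends from finite mixtures to our $\xi$, because both sides are Lipschitz in $(\gamma_p^2)\in\ell^1$.

The functional $\mathcal P$ is convex. Its derivative at $u$ in the direction $\tilde u-u$ is $\frac12\int\Phi\,(\tilde u-u)$, where $\Phi(q)=\xi'(q)-\int_0^q\chi^{-2}$. For the function (3), $\Phi'=\xi''-\chi^{-2}$ vanishes on $[q_0,q_1]$ and is negative elsewhere, while $\Phi(q_0)=\xi'(q_0)-q_0\xi''(q_0)=0$. Thus $\Phi\ge0$ where $u=0$, $\Phi\le0$ where $u=1$, and $\Phi=0$ in between. So (3) is a minimiser.

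As a function of $\gamma_p$, the limiting free energy is convex and is touched from above by the smooth function $\mathcal P(u)$. It is therefore differentiable, with derivative $\gamma_p(1-\int q^p\,d\zeta)$. Gaussian integration by parts gives $\mathbb E\langle R_{12}^p\rangle_0\to\int q^p\,d\zeta$.

By Theorem 1 of [23] and the remark following it, differentiability in $\gamma_p$ and concentration of the free energy imply the Ghirlanda–Guerra identities for the $p$-th power of the overlap. This holds for every $p$, so every limit point of the overlaps satisfies (2). By fact (i), they converge to the overlaps of the Parisi tree (3), and App. A applies with $\rho=1$.
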